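# An Effective Reduced Form for Context-free Grammars, and an Exact Algorithm for Reduced Version Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, version space, context-free grammars, redundancy, bounded languages, enumeration.

**Abstract.** A grammar is reduced for a set of examples if it is consistent with them and needs every one of its rules to be so. No algorithm can delete the unnecessary rules of a context-free grammar. We show that an algorithm can nevertheless rewrite any context-free grammar into an equivalent one with no unnecessary rules, and supply examples proving that each rule is needed. Thus a computable amount of data suffices to put any context-free language into the reduced version space. For a broad class of grammars the amount is polynomial. We also list the reduced version space exactly, with polynomial delay and in polynomial space, by a method that extends to other rule-based representations. Finally, language inclusion is shown to remain undecidable among grammars reduced for the same examples, and a decidable order is given whose boundaries represent the space exactly.

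## 1. Introduction

Infinitely many context-free grammars fit any consistent set of examples, so an inducer that is to report all its candidates needs a bias. VanLehn and Ball (1987) proposed a very weak one: keep the grammars in which every rule is needed for some example. They called these grammars *reduced* and proved that, under mild restrictions on rule format, there are finitely many. They wanted two further things from the bias. It should not block any language of interest, and the set it defines should be efficiently calculable. They argued informally for the first. For the second they calculated a superset.

The first requirement is harder than it looks. Every context-free language has a grammar with no unnecessary rules, and that grammar is reduced once enough examples have arrived. But we will see that no computable function bounds the length of the examples such a grammar may need. The bias might therefore hide a language with a small grammar for an uncomputably long time. To rule this out one must solve the following problem:

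- Given: a context-free grammar,
- Find:
  - a grammar for the same language, and
  - a finite set of strings for which the new grammar is reduced.

Familiar simplifications remove useless symbols, or rules that other rules can simulate. They do not guarantee that the remaining rules are necessary, and no procedure that only deletes rules can do so.[1] Our main result is that the problem is solvable all the same. The algorithm enlarges the grammar, without changing its language, until the necessity of each rule can be settled.

Our second result meets the other requirement. The reduced grammars for any positive and negative examples can be listed, each once, with polynomial time between consecutive outputs. The proof uses little that is special to strings. It also yields a general theorem on reducedness and finiteness, of the kind VanLehn and Ball suggested might exist.[2]

Section 2 fixes terminology, and Section 3 proves the main result. Section 4 uses it to answer two decidability questions raised by VanLehn and Ball. Section 5 gives the listing algorithm. Two technical proofs are left to the appendices.

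[1] Schmellenkamp et al. (2024) describe a recent collection of such simplifications. Sagiv (1988) minimizes Datalog programs under a decidable equivalence stronger than the ordinary one, which likewise may leave unnecessary rules. We know of no earlier algorithm for the problem above.

[2] Shinohara (1994) proves finiteness for reduced length-bounded elementary formal systems. Dupont, Miclet and Vidal (1994) and Giordano (1994) study related search spaces for automata and grammars. We know of no earlier polynomial-delay algorithm for the reduced grammars themselves.

## 2. Terminology

### 2.1 Grammars and reduced version spaces

Grammars are context-free, have start symbol $S$, and do not generate the empty string. The terminal alphabet is $\Sigma$, and $L(H)$ is the language of $H$. Grammars that differ only in the names of nonterminals other than $S$ are identified.

A nonterminal is *useful* if it occurs in the derivation of some string. A grammar is *simple* if its nonterminals are useful and no right side is empty or a single nonterminal. It is *normal* if its nonterminals are useful, its rules have the forms $A\to BC$ and $A\to a$, and $S$ is on no right side. Every grammar can be converted to a normal one. For this and other standard constructions see Hopcroft and Ullman (1979).

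A *presentation* consists of finite sets $P^+$ and $P^-$ of nonempty strings. A grammar is *consistent* with it if it generates all of $P^+$ and none of $P^-$. A string is a *witness* for a rule $r$ of $H$ if $H$ generates it and $H-r$ does not.

**Definition 1** A consistent grammar is *reduced* if each of its rules has a witness in $P^+$. The *reduced version space* is the set of reduced simple grammars. A grammar is *irredundant* if each of its rules has some witness.

We write Generalizes$(H,J)$ for $L(H)\supseteq L(J)$. Following Mitchell (1982), the maximal members of a version space form its *G set*.

### 2.2 Bounded languages

A language is *bounded* if it is contained in $z_1^*\cdots z_k^*$ for some nonempty strings $z_i$. Bounded languages are closed under subsets, finite unions, concatenation, and taking all substrings. We use three results of Ginsburg and Spanier (1964).

- **(B1)** It is decidable whether a context-free language is bounded. If it is, suitable $z_i$ can be computed.
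- **(B2)** If a grammar with only useful nonterminals generates an unbounded language, then some nonterminal $R$ has derivations $R\Rightarrow^* uRv$ and $R\Rightarrow^* u'Rv'$, with terminal strings $u,v,u',v'$, such that $uu'\ne u'u$ or $vv'\ne v'v$.
- **(B3)** For context-free $K$ and $K'$ with $K$ bounded, it is decidable whether $K\subseteq K'$.

## 3. Every grammar can be made reduced

**Theorem 1** There is an algorithm that, given a grammar $\Gamma$, produces a simple grammar $H$ with $L(H)=L(\Gamma)$ and a finite set $P\subseteq L(\Gamma)$ containing a witness for every rule of $H$. The symbol $S$ is on no right side of $H$.

It follows that $H$ is in the reduced version space of every presentation that is consistent with $\Gamma$ and has $P\subseteq P^+$.

The task would be easy if the language could be changed. We could give each nonterminal a private terminal and a private pair of brackets. A short string would then test each rule, and any rule not needed for these tests could be simulated by the others.[3] Our construction imitates the private terminals with strings that the grammar already derives. Random bits make these strings recognizable, and a deliberate error in their lengths prevents ordinary rules from replacing them. This fails where a nonterminal has too few strings or contexts to carry the bits. But those are precisely the places where the languages are bounded, so that (B3) applies.

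Throughout the section $\Gamma$ is normal and $L=L(\Gamma)$ is nonempty. The empty language needs no rules.

[3] Letting nonterminals stand for themselves in the input is the idea behind Sagiv's (1988) test. Liberatore (2005) makes clauses necessary by adding a fresh variable to each, which changes the meaning of the formula.

### 3.1 Open nonterminals cut derivations into pieces

Let $\mathrm{In}(A)$ be the set of terminal strings derived from $A$. Let

$$\mathrm{Out}(A)=\{u\Box v : S\Rightarrow^* uAv,\ u,v\in\Sigma^*\},$$

where $\Box$ is a new symbol. To obtain a grammar for $\mathrm{Out}(A)$, add $B^\circ\to C^\circ D$ and $B^\circ\to CD^\circ$ for each rule $B\to CD$, add $A^\circ\to\Box$, and start from $S^\circ$.

**Definition 2** A nonterminal $A$ is *open* if $\mathrm{In}(A)$ and $\mathrm{Out}(A)$ are both unbounded. A *piece* is a partial derivation tree, rooted at $S$ or at an open nonterminal, whose expanded nodes are exactly the root and the nonterminal nodes that are not open.

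Openness is decidable by (B1). The symbol $S$ is not open, since $\mathrm{Out}(S)=\{\Box\}$. Cutting a derivation tree at its open nodes divides it into pieces.

**Lemma 1** The yield of a piece contains at most two nonterminals. One can compute a language $U=z_1^*\cdots z_k^*$ that contains every terminal substring of every such yield.

*Proof:* For a rule $A\to BC$, the closure properties give two facts.

(a) If $\mathrm{In}(A)$ is bounded, so are $\mathrm{In}(B)$ and $\mathrm{In}(C)$.

(b) If $\mathrm{Out}(B)$ is bounded, so are $\mathrm{Out}(A)$ and $\mathrm{In}(C)$. The same holds with $B$ and $C$ exchanged.

Let $F$ consist of the terminal substrings of the members of $\Sigma$ and of those sets $\mathrm{In}(A)$ and $\mathrm{Out}(A)$ that are bounded. This is a bounded context-free language.

Given a piece, let $\nu$ be its root if the root is open. Otherwise let $\nu$ be a lowest nonterminal node whose Out set is bounded. In the latter case, (b) shows that the siblings of $\nu$ and of its ancestors have bounded In sets. By (a), they are expanded all the way to terminals. In both cases, therefore, $\nu$ is expanded and the parts of the yield to its left and right are strings $u,v\in F$.

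Every nonterminal child of $\nu$ has an unbounded Out set, by (b) in the first case and by the choice of $\nu$ in the second. So such a child is either an open leaf, or has a bounded In set and yields a member of $F$. The yield is thus $u\beta_1\beta_2v$, where each $\beta_i$ is an open nonterminal or a member of $F$. Apply (B1) to $F^4$. ∎

**Lemma 2** Given an unbounded context-free language $K$, one can compute strings $x,y,x',u_0,u_1,v_0,v_1$ with $|u_0|=|u_1|$, $|v_0|=|v_1|$ and $(u_0,v_0)\neq(u_1,v_1)$, such that for every bit string $b=b_1\cdots b_m$, the language $K$ contains

$$K[b]=x\,u_{b_1}\cdots u_{b_m}\,y\,v_{b_m}\cdots v_{b_1}\,x'.$$

*Proof:* Search for the derivations in (B2), and for derivations $S\Rightarrow^*xRx'$ and $R\Rightarrow^*y$. Put $(u_0,v_0)=(uu',v'v)$ and $(u_1,v_1)=(u'u,vv')$. ∎

For $b$ of a fixed length, $K[b]$ has a fixed length. Each of its letters depends on at most one bit, and each bit affects at least one letter. If $K=\mathrm{Out}(A)$, the symbol $\Box$ occurs just once, so it lies in $x$, $y$ or $x'$ and its position is fixed too.

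Fix these seven strings for $\mathrm{In}(A)$ and for $\mathrm{Out}(A)$, for every open $A$. Let $\lambda\ge1$ bound their total length in each case, and fix a prime $M>\max(\lambda,2)$. Since $0<|u_0v_0|<M$, appending fewer than $M$ zeros to $b$ gives $|K[b]|$ any desired residue modulo $M$.

### 3.2 The construction

The construction depends on an integer $m\ge1$ and on some strings of $m$ bits, which will be chosen in Section 3.3. Put $\ell=\lambda(m+M)$.

**Step 1. Set aside the plain strings.** Let $p$ be the product of the lengths of $z_1,\dots,z_k$. Let $\|w\|$ be the number of positions $i\le |w|-p$ with $w_i\ne w_{i+p}$. Then

$$\|w\|\le|w|,\qquad \|ww'\|\le\|w\|+\|w'\|+p,\qquad \|w\|\le kp\ \text{ for } w\in U. \tag{1}$$

Put $\theta=4\ell+(5k+9)p$, and call $w$ *plain* if $\|w\|<\theta$.

The plain strings form a bounded language. To see this, cut a plain string just before each position $i+p$ with $w_i\neq w_{i+p}$. This leaves at most $\theta$ segments, each a prefix of $zzz\cdots$ for one of the finitely many $z\in\Sigma^p$.

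Build a deterministic finite automaton that remembers the last $p$ letters, the value of $\|w\|$ up to $\theta$, and $|w|$ modulo $M$. It accepts the strings that are not plain. For fixed $\Gamma$ it has $O(m)$ states. Let $q_0$ be its initial state, and let $\rho(q)$ be the length residue stored in state $q$.

**Step 2. Intersect $\Gamma$ with the automaton.** Use the construction of Bar-Hillel, Perles and Shamir (1961), with a separate *copy* for each accepting state $f$. Each rule $A\to BC$ gives the rules

$$(f,q,A,q'')\to(f,q,B,q')\,(f,q',C,q'').$$

Each rule $A\to a$ gives $(f,q,A,q')\to a$ whenever $a$ leads from $q$ to $q'$. For $A=S$, keep only the left sides $(f,q_0,S,f)$ and write all of them as $S$. The resulting grammar $\Gamma'$ generates the strings of $L$ that are not plain.

The nonterminal $X=(f,q,A,q')$ has *weight* $\mathrm{wt}(X)=\rho(q')-\rho(q)$, and is called open if $A$ is. Pieces of $\Gamma'$ are defined as before. They project to pieces of $\Gamma$, so Lemma 1 applies to them.

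**Step 3. Add markers.** For each open $X$, introduce four new terminals, called *markers*, and three *marker rules*:

$$X\to\langle X\rangle_1,\qquad X\to\langle X\rangle_2,\qquad S\to [_X\ X\ ]_X .$$

Call the enlarged grammar $\Delta$.

Each piece of $\Gamma'$ determines a *probe*. In the yield of the piece, replace the first nonterminal $Y$, if any, by $\langle Y\rangle_1$, and the second nonterminal $Z$, if any, by $\langle Z\rangle_2$. If the root is an open $X$, enclose the result in $[_X$ and $]_X$. Let $W$ be the set of probes. Clearly $W\subseteq L(\Delta)$.

A grammar for $W$ can be computed: treat the right-side occurrences of open nonterminals as terminals, and number them with a finite transducer. A probe has at most four markers, all distinct, and its marker-free substrings lie in $U$. Hence $W$ is bounded.

**Step 4. Prune against the probes.** Delete rules from $\Delta$, one at a time, for as long as this can be done while still generating all of $W$. The test is decidable by (B3). Call the result $\Delta_1$. Each rule $r$ of $\Delta_1$ has a witness $\omega_r\in W$, which can be found by search.

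**Step 5. Replace the markers by ordinary strings.** Define a homomorphism $h$ that fixes $\Sigma$. For each open $X=(f,q,A,q')$, take three strings $b^1,b^2,b^3$ of $m$ bits, and set

$$h(\langle X\rangle_i)=\mathrm{In}(A)[b^i0^{e}]\quad(i=1,2),\qquad h([_X)\,\Box\,h(]_X)=\mathrm{Out}(A)[b^30^{e'}].$$

The numbers $e,e'<M$ are chosen, independently of the bits, so that modulo $M$

$$|h(\langle X\rangle_i)|\equiv \mathrm{wt}(X)+1,\qquad |h([_X)|+\mathrm{wt}(X)+|h(]_X)|\equiv\rho(f)+1. \tag{2}$$

The image of a marker has length at most $\ell$. A probe consists of at most four markers and five members of $U$, so by (1) its image is plain.

Let $H_1$ be $\Delta_1$ with every marker replaced by its image. Let $P_1=\{h(\omega_r): r\in\Delta_1\}$.

**Step 6. Restore the plain strings.** Let $L_2$ be the set of plain strings in $L-P_1$. It is bounded and context-free. Take a normal grammar for it that shares only the nonterminal $S$ with $H_1$. Delete rules from this grammar for as long as its union with $H_1$ still generates all of $L_2$, again using (B3). Call what remains $H_2$, and put $H=H_1\cup H_2$.

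For each rule of $H_2$, search $L_2$ for a witness with respect to $H$. Let $P$ consist of these witnesses and $P_1$.

### 3.3 Why the construction works

The grammars $H_1$ and $H_2$ share only $S$, which is on no right side. Every derivation in $H$ therefore lies wholly in one of them.

**Lemma 3** For every $m$ and every choice of bits, $L(H)=L$.

*Proof:* Replacing each $(f,q,A,q')$ by $A$ turns every rule of $H_1$ into a derivation of $\Gamma$. Hence $L(H_1)\subseteq L$. Also $L(H_2)\subseteq L_2\subseteq L$.

Conversely, a plain string of $L$ is in $P_1$ or $L_2$, so $H$ generates it. Any other string of $L$ has a derivation tree in $\Gamma'$. Cut this tree into pieces, and consider a piece with root $X$ and yield $\beta$. Its probe has a derivation in $\Delta_1$. Each marker can only come from its own marker rule, so removing those steps leaves a derivation $X\Rightarrow^*\beta$ by marker-free rules of $\Delta_1$. These rules are also in $H_1$. Joining the derivations for all the pieces gives a derivation of the string in $H_1$. ∎

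**Definition 3** The homomorphism $h$ is *clean* if the following hold for every probe $\omega$ and every open $X$.

1. Every occurrence of $h(\langle X\rangle_i)$ in $h(\omega)$ is the image of an occurrence of $\langle X\rangle_i$ in $\omega$.
2. If $h(\omega)$ begins with $h([_X)$ and ends with $h(]_X)$, then $\omega$ begins with $[_X$ and ends with $]_X$.

**Lemma 4** For all sufficiently large $m$, some choice of bits makes $h$ clean.

The proof is in Appendix 1. In brief, there are only polynomially many ways for cleanness to fail, and each is exponentially unlikely for random bits.

**Lemma 5** Suppose $h$ is clean. If $\omega\in W$, $\omega'\in L(\Delta)$ and $h(\omega')=h(\omega)$, then $\omega'=\omega$.

*Proof:* Each derivation in $\Delta$ stays within one copy. Give terminals of $\Sigma$ weight 1. In copy $f$, the right side of a marker-free rule for $S$ has total weight $\rho(f)$ modulo $M$, and the other marker-free rules preserve total weight. By (2), each marker rule contributes an excess of 1 once $h$ is applied. So if $\xi$ is derived in copy $f$ using $j$ marker rules, then

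$$|h(\xi)|\equiv\rho(f)+j \pmod M. \tag{3}$$

Let the derivations of $\omega$ and $\omega'$ use $j$ and $j'$ marker rules. We have $j\le3$ because $\omega$ is a probe. We have $j'\ge1$ because $h(\omega)$ is plain and $\Gamma'$ generates no plain string.

By cleanness, each marker of $\omega'$ also occurs in $\omega$, and its image occupies the same place in $h(\omega)$. Hence $1\le j'\le j\le3$, and both derivations are in the same copy. Since $M\ge3$, (3) gives $j'=j$. Thus $\omega$ and $\omega'$ have the same markers, with images in the same places. Their other letters are the remaining letters of $h(\omega)$, so they are equal. ∎

*Proof of Theorem 1:* Suppose $h$ is clean. Let $r$ be a rule of $\Delta_1$, and let $h(r)$ be the corresponding rule of $H_1$. The string $h(\omega_r)$ is generated by $H_1$. It is not generated by $H_2$, since it is in $P_1$.

If $H_1-h(r)$ generated it, then restoring the markers would give a string $\omega'\in L(\Delta_1-r)$ with $h(\omega')=h(\omega_r)$. By Lemma 5, $\omega'=\omega_r$, contrary to the choice of $\omega_r$. So $h(\omega_r)$ is a witness for $h(r)$ in $H$. The rules of $H_2$ have witnesses by Step 6.

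Since every rule has a witness, every nonterminal is useful. No right side is empty or a single nonterminal, because $m\geq1$. Thus $H$ is simple.

The algorithm tries $m=1,2,\dots$ and, for each $m$, every choice of bits. It carries out Steps 1–6, and tests by parsing whether $P$ contains a witness for every rule of $H$. By Lemma 4 the test eventually succeeds. By Lemma 3 the grammar returned generates $L$. ∎

### 3.4 How much data is needed?

Theorem 1 bounds the total length of $P$ by a computable function of the size of $\Gamma$. No polynomial in the size alone is possible, since the shortest string of a grammar can be exponentially long. The usual remedy is to allow dependence on the *thickness*, the least $t$ such that every nonterminal derives a string of length at most $t$ (Wakatsuki & Tomita, 1993).

**Theorem 2** Let $\Gamma$ be a normal grammar with $n$ rules and thickness at most $t$. Suppose each set $\mathrm{In}(A)$ and $\mathrm{Out}(A)$ either is unbounded or contains only strings of length at most $t$. Then $H$ and $P$ in Theorem 1 can be chosen with total length polynomial in $n$ and $t$.

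The proof is in Appendix 2. The hypothesis covers, for example, every grammar in which each nonterminal other than $S$ is either open or a word class with an unbounded set of contexts. It places no restriction on ambiguity.

There is no conflict with de la Higuera's (1997) theorem that context-free grammars lack polynomial characteristic samples. Such a sample must single out the target language, whereas $P$ only secures it a place among the candidates.

## 4. What cannot be computed

It is undecidable whether a grammar over $\Sigma=\{a,b\}$ generates $\Sigma^+$ (Hopcroft & Ullman, 1979). The next theorem uses this to show that the rewriting in Theorem 1 cannot be avoided.

**Theorem 3** No algorithm finds, for every grammar, an equivalent irredundant subset of its rules. Nor is there a computable $g$ such that every rule of every irredundant grammar of size at most $s$ has a witness of length at most $g(s)$.

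*Proof:* Given $\Gamma$, compute $H$ and $P$. Let $V$ be a normal grammar for $\Sigma^+-P$ that shares only the nonterminal $S$ with $H$. Then $H\cup V$ generates $\Sigma^+$. Let $J$ be any equivalent irredundant subset of it. Since $J$ generates $P$, it contains all of $H$. Hence $J=H$ if and only if $L(\Gamma)=\Sigma^+$, which proves the first claim.

If $J\ne H$, a witness for a rule of $J-H$ lies outside $L(\Gamma)$. A computable $g$ would therefore bound the length of the shortest string missing from $L(\Gamma)$, and we could decide whether any is missing. ∎

VanLehn and Ball (1987, Section 4.1) raised two possibilities. Generalizes might become decidable for grammars reduced for the same presentation. Failing that, the boundaries might be computable without it. Neither is the case.

**Theorem 4** Generalizes is undecidable for pairs of grammars in the reduced version space of a given presentation. No algorithm computes the G set of the reduced version space under Generalizes. Both claims hold with two terminals and no negative strings.

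*Proof:* Given $\Gamma$, check that it generates $a$, $b$ and $aa$. If it does not, then $L(\Gamma)\neq\Sigma^+$. Otherwise compute $H$ and $P$, and put $P^+=P\cup\{a,b,aa\}$. Both $H$ and

$$J=\{S\to a,\ S\to b,\ S\to SS\}$$

are reduced for $P^+$. Every reduced grammar uses only the terminals $a$ and $b$, so $J$ generalizes them all. Three statements are therefore equivalent: $L(\Gamma)=\Sigma^+$; Generalizes$(H,J)$; and $H$ is in the G set. ∎

As in VanLehn and Ball's definition, the G set here contains all the maximal grammars, including those with equal languages.

## 5. An exact algorithm for the reduced version space

### 5.1 Reducedness and finiteness in general

We separate the derivation trees of a grammar from what they denote, in the manner of Mezei and Wright (1967). A *template* is a symbol with a fixed number of blanks. A *hypothesis* is a finite set of rules $A\to\sigma(B_1,\dots,B_d)$, where $\sigma$ is a template with $d$ blanks. A hypothesis $H$ derives from $S$ a set $T(H)$ of trees of templates.

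Each tree *covers* some set of instances, which may be specified in any way at all. A hypothesis covers whatever its trees cover. Consistency and reducedness are defined as before, with covering in place of generating.

For simple grammars, a template is a permitted right side with its nonterminals blanked out, and a tree covers its yield. For Horn programs, take each predicate to have one argument, a tuple. A template is then a clause with its defined predicates blanked out, much like the metarules of Muggleton, Lin and Tamaddoni-Nezhad (2015). A tree covers the tuples for which it is a proof.

To *merge* two nonterminals is to identify them, keeping the name $S$ if it is involved. Merging never removes a tree from $T(H)$.

**Definition 4** An *explanation* is an inclusion-minimal set of trees that covers all of $P^+$ and none of $P^-$. A hypothesis is *flat* if $S$ is on no right side and every other nonterminal has exactly one rule and exactly one right-side occurrence.

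In a reduced hypothesis, every rule is used in some complete derivation from $S$. So a reduced flat hypothesis simply lists some distinct trees, and these form an explanation. Conversely, an explanation gives a reduced flat hypothesis if its roots are labelled $S$ and its other nodes receive distinct labels. The two notions thus correspond one to one.

**Theorem 5** There are finitely many reduced hypotheses if and only if there are finitely many explanations. If every explanation has at most $N$ nodes, then every reduced hypothesis has at most $N$ rules and $N$ nonterminals.

*Proof:* Distinct explanations give distinct reduced hypotheses. Conversely, if $H$ is reduced then $T(H)$ contains an explanation. Fix a derivation of each of its trees. These derivations use every rule of $H$, since $H$ is reduced. So $H$ can be read off one of the finitely many labellings of that explanation. ∎

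### 5.2 Merging need never leave the reduced version space

The derivational version space of VanLehn and Ball contains every consistent labelling of every explanation, reduced or not. The next lemma shows that the unreduced ones are not needed even as intermediate steps.[4]

[4] Splitting nonterminals is an old device in grammar induction (Horning, 1969). The two cases below are analogues of the in-splitting and out-splitting of symbolic dynamics (Lind & Marcus, 1995). What matters here is that both halves of the split survive pruning.

**Lemma 6** If $H$ is reduced and not flat, then $H$ is obtained by merging two nonterminals of another reduced hypothesis.

*Proof:* We first construct a hypothesis $H'$ with a new nonterminal $A'$, such that $T(H')=T(H)$ and merging $A'$ with some $A$ gives back $H$. Count the role of start symbol as one occurrence of $S$, in addition to the right-side occurrences.

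*Case 1: some $A$ has two occurrences.* Change one right-side occurrence of $A$ to $A'$. Then give $A'$ a copy of every rule that $A$ now has. By induction on trees, every old nonterminal derives what it did before, and $A'$ derives the same trees as $A$.

*Case 2: no nonterminal has two occurrences.* Since $H$ is not flat, some $A\ne S$ has at least two rules. The one occurrence of $A$ is in a rule $r$ whose left side is not $A$, because $A$ is reachable from $S$. Change the left side of one rule for $A$ to $A'$, and add a copy of $r$ with $A'$ in place of $A$. Again $T(H')=T(H)$.

Now delete rules from $H'$ for as long as all of $P^+$ stays covered. The result $J$ is reduced. Replacing $A'$ by $A$ in $J$ gives a subset of $H$ that covers $P^+$. Since $H$ is reduced, this subset is all of $H$. So every rule of $H$ has a preimage in $J$.

It remains to check that both $A$ and $A'$ occur in $J$. In Case 1, every preimage of the changed rule contains $A'$. The second occurrence of $A$ either is the start symbol or appears as $A$ in every preimage of its rule. In Case 2, the moved rule has a unique preimage, with left side $A'$. Any other rule for $A$ has a unique preimage, with left side $A$. ∎

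### 5.3 Reduced hypotheses have canonical names

To avoid repetitions we must recognize hypotheses that differ only by renaming. For arbitrary grammars this is as hard as graph isomorphism. Reducedness makes it easy.

**Lemma 7** Reduced hypotheses can be renamed in polynomial time so that two of them become identical exactly when they differ only by renaming.

*Proof:* Use partition refinement. Initially all nonterminals have the same color. The *signature* of $A\to\sigma(B_1,\dots,B_d)$ is $\sigma$ followed by the colors of $B_1,\dots,B_d$. In each round, give each nonterminal the pair consisting of its color and the sorted set of signatures of its rules. Its new color is the rank of this pair among the distinct pairs. Stop when the number of colors no longer grows. The colors do not depend on the names, and at the end each color has a single set of signatures.

Say that a tree $\sigma(\tau_1,\dots,\tau_d)$ *fits* a color if that color has a signature $(\sigma,c_1,\dots,c_d)$ with each $\tau_i$ fitting $c_i$. By induction, a nonterminal derives exactly the trees that fit its color.

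Suppose two rules with the same left side had the same signature. Deleting one would change no set of signatures, so by the same induction it would not change $T(H)$. This contradicts reducedness.

The rules of each nonterminal are therefore totally ordered by signature. Search breadth first from $S$, taking rules in this order and right sides from left to right. Number the nonterminals as they are first met. All are reached, and the numbering does not depend on their old names. ∎

### 5.4 The listing algorithm

Keep all reduced hypotheses in canonical form. For one that is not flat, carry out the proof of Lemma 6, always making the first available choice. The canonical form of the result is its *parent*.

For example, let $P^+=\{b,ab\}$ and $H=\{S\to b,\ S\to aS\}$. Case 1 gives the rules $S\to b$, $S\to aS'$, $S'\to b$ and $S'\to aS'$. Pruning removes the last of these and leaves a flat parent.

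The algorithm is a reverse search (Avis & Fukuda, 1996), with duplicates rejected by canonical parents (McKay, 1998). It calls the following procedure on the flat hypothesis of each explanation.

`Visit(J)`:

1. Output $J$.
2. Form the merge of each pair of nonterminals of $J$, and keep the results that are reduced and not flat.
3. Put these in canonical form and remove duplicates.
4. Call `Visit(H)` for each remaining $H$ whose parent is $J$.

**Theorem 6** Suppose every explanation has at most $N$ nodes and the explanations are supplied one at a time. Then the algorithm lists every reduced hypothesis exactly once. Between consecutive outputs it requests at most one explanation. Its other work between outputs, counting a consistency test as one step, is polynomial in $N$ and the length of the templates. So is its storage.

*Proof:* A parent has one more nonterminal than its child. By Theorem 5, the parent relation is therefore a forest of depth at most $N$. By Lemma 6, its roots are exactly the reduced flat hypotheses. Every child is a merge of its parent, so `Visit` traverses one tree of the forest in preorder.

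Each call examines at most $N^2$ merges. Testing reducedness and finding a parent take $O(N)$ consistency tests, on hypotheses with at most $2N$ rules. At most $N+1$ calls are active at once, and at most that many finish between two outputs. ∎

**Theorem 7** The reduced version space of a presentation can be listed, without repetition, with delay and space polynomial in the total length of the presentation.[5]

[5] The *delay* is the longest time before the first output, between two outputs, or after the last (Johnson, Yannakakis & Papadimitriou, 1988).

*Proof:* Consistency is tested by parsing. If $P^+$ meets $P^-$, the space is empty. Otherwise an explanation consists of one tree for each positive string.

A tree for $w$ amounts to a family of nonempty intervals of $w$ that contains the whole of $w$ and in which any two members are nested or disjoint. It has at most $2|w|-1$ nodes. Such a family remains valid when any proper interval is removed. Backtracking over the intervals of all the positive strings therefore meets no dead ends, and lists the explanations with polynomial delay and space. Apply Theorem 6. ∎

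### 5.5 Boundaries that represent the space exactly

VanLehn and Ball looked for a computable order, with computable boundaries, that would delimit the reduced version space itself. A restriction of Reynolds' (1968) covering relation does this.

**Definition 5** $H$ *TightCovers* $J$ if $H$ is obtained from $J$ by zero or more merges and has as many rules as $J$.

This is a decidable partial order, and it implies Generalizes.

**Theorem 8** A grammar is in the reduced version space if and only if it lies, under TightCovers, between a minimal and a maximal member of that space. These two boundaries can be computed in polynomial time per member of the space.

*Proof:* Suppose that $H^+$ TightCovers $H$, that $H$ TightCovers $H^-$, and that $H^+$ and $H^-$ are members. Then $H$ is simple and consistent. The merges carry the rules of $H$ one to one onto those of $H^+$. If a proper subset of $H$ generated $P^+$, so would a proper subset of $H^+$. Hence $H$ is a member. The converse holds because the space is finite.

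It follows that any two comparable members are joined by a chain of single merges within the space. So list the space, and try each single merge of each member. Whenever the result is a member with the same number of rules, record that the first is not maximal and the second is not minimal. This identifies both boundaries. ∎

## 6. Conclusions

The results bear on three areas.

- For grammar induction, reducedness has the properties for which it was proposed. Every context-free language passes the bias after a computable amount of suitable data, and the grammars that pass can be generated at polynomial cost each.
- For formal language theory, irredundancy is an effective normal form, although it cannot be reached by deleting rules. Every undecidable property of context-free languages therefore stays undecidable when each rule comes with a proof of its necessity. There is no such normal form for context-sensitive grammars. An irredundant grammar for the empty language has no rules, so the conversion would decide emptiness.
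- For other rule-based representations, Theorems 5 and 6 show that recursion and invented symbols add only polynomial overhead per hypothesis. Any remaining difficulty lies in listing explanations and testing consistency.

Two questions remain open. We have not proved a polynomial bound on the data when some bounded set $\mathrm{In}(A)$ or $\mathrm{Out}(A)$ contains long strings. Nor do we know whether the boundaries of Theorem 8 can be maintained at a cost polynomial in their own size rather than in the size of the whole space.

## Appendix 1. Proof of Lemma 4

Choose all the bits of Step 5 independently and uniformly. The lengths of the images do not depend on the bits, and hence neither do their positions in any $h(\omega)$.

Let $\mu$ be the number of markers. Let $\Phi$ be the set of substrings of probes that have at most $\ell+2$ symbols. A member of $\Phi$ consists of at most four markers and five members of $U$, so

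$$|\Phi|\le(\mu+1)^4(\ell+3)^{5k}.$$

Only brackets can have empty images. A substring of a probe with $\ell+2$ symbols therefore has an image of length at least $\ell$.

*Failures of condition 1.* If the condition fails, there are a marker $\gamma=\langle X\rangle_i$, a string $\varphi\in\Phi$ and an offset $s<\ell$ with two properties. The offset $s$ is not that of the image of an occurrence of $\gamma$ in $\varphi$, and yet $h(\gamma)$ occurs in $h(\varphi)$ at offset $s$. Fix a triple $(\gamma,\varphi,s)$ with the first property. We bound the probability of the second.

Fix all bits except the bits $b_1,\dots,b_m$ belonging to $\gamma$. Let $D_j$ be the nonempty set of positions of $h(\gamma)$ whose letter changes when $b_j$ is flipped. The marker $\gamma$ occurs at most once in $\varphi$. So the positions of $h(\varphi)$ that depend on $b_j$ form either the empty set or a translate $D_j+s'$ with $s'\ne s$.

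A finite nonempty set is not contained in a different translate of itself. Hence some position in $D_j+s$ holds a letter of $h(\varphi)$ that does not depend on $b_j$. That letter is constant or depends on one other bit $b_{j'}$. A match at this position determines $b_j$, either outright or from $b_{j'}$. In the latter case, draw an arrow from $j$ to $j'$.

The resulting graph has no loops, and at most one arrow leaves each vertex. Its cycles are thus disjoint and number at most $m/2$. A choice of bits that produces a match is determined by one bit from each cycle. The probability of a match is therefore at most $2^{-m/2}$.

*Failures of condition 2.* If the condition fails for $X$ and $\omega$, then $\omega$ contains no bracket of $X$. Let $\varphi,\varphi'\in\Phi$ be its prefix and suffix of length $\min(\ell+2,|\omega|)$. Then $h(\varphi)$ begins with $h([_X)$ and $h(\varphi')$ ends with $h(]_X)$.

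For a fixed triple $(X,\varphi,\varphi')$ of this kind, the strings $h(\varphi)$ and $h(\varphi')$ are independent of the $m$ bits belonging to the brackets of $X$. A match determines all of those bits, so its probability is at most $2^{-m}$.

Altogether, $h$ fails to be clean with probability at most

$$\mu\,\ell\,|\Phi|\,2^{-m/2}+\mu\,|\Phi|^2\,2^{-m}. \tag{4}$$

For fixed $\Gamma$, the number $k$ is constant, $\ell=O(m)$ and $\mu=O(m^3)$. So (4) tends to zero as $m$ grows. ∎

## Appendix 2. Proof of Theorem 2

We first bound the strings of Lemma 2.

**Lemma 8** Suppose the unbounded language $K$ has a grammar with rules of the forms $A\to BC$ and $A\to a$, with at most $n$ nonterminals, all useful, and with thickness at most $t$. Then the strings of Lemma 2 can be chosen with total length polynomial in $n$ and $t$.

*Proof:* We begin with a claim. For any $q\ge1$, a derivation tree of shortest yield, among those with a given root and a given yield length modulo $q$, has yield length at most $2nq^2t$.

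No two nodes on a path of such a tree agree in both label and yield length modulo $q$. So a path has at most $nq$ nonterminal nodes. Call a node *long* if its yield is longer than $t$. The subtree at a long node can be replaced by a shorter one. Among any $q$ disjoint long subtrees, some nonempty subset has a total saving divisible by $q$, which would contradict minimality. Hence there are fewer than $q$ lowest long nodes, and at most $nq^2$ long nodes in all. Each has at most two children that are not long, and the claim follows.

Call a derivation $R\Rightarrow^*uRv$ a *pump*, with *left part* $u$. By (B2) and symmetry, we may assume that the left parts of the pumps at some $R$ do not all commute.

Take a pump with a nonempty left part. On the path from its root to its leaf $R$, keep one step that goes to a right child. Cut out repeated labels above that step and below it, and replace the side subtrees by shortest ones. This gives a pump with $u$ nonempty and $|uv|\le2nt$. Let $z$ be the shortest string of which $u$ is a power, and let $q=|z|$. The strings that commute with $u$ are exactly those of $z^*$.

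Some pump at $R$ has a left part $u'\notin z^*$. Either some letter of $u'$ differs from the letter of $zzz\cdots$ at the same position, or $q$ does not divide $|u'|$. Mark the leaf $R$, and mark one such letter if there is one. The left part stays outside $z^*$ under any change that keeps the marked leaves and preserves the position of the first of them modulo $q$.

The nodes above the marked leaves form at most three unbranched segments. Suppose two nodes of one segment have the same label and the same number of letters to their left modulo $q$. Then replace the upper subtree by the lower one, and repeat. Afterwards the segments have at most $3nq$ nonterminal nodes in all. By the claim, each side subtree can be replaced by one with yield length at most $2nq^2t$ and the same residue.

The two pumps now have polynomial length, and their left parts do not commute. Finally, $x$, $y$ and $x'$ can be chosen with total length at most $(n+1)t$. ∎

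*Proof of Theorem 2:* After useless symbols are removed, the grammars for $\mathrm{In}(A)$ and $\mathrm{Out}(A)$ have at most $2n$ nonterminals and thickness at most $nt+1$. By Lemma 8 we may take $\lambda$, and hence the prime $M$, polynomial in $n$ and $t$.

In the yield $u\beta_1\beta_2v$ of Lemma 1, the hypothesis gives $|uv|\le t$ and $|\beta_i|\le t$. A probe thus has at most $3t+2$ symbols, and its image has length at most $4\ell+3t$.

In Step 1, redefine a plain string to be one of length less than $\theta=4\ell+3t+1$. The automaton then needs at most $(\theta+1)M$ states. The plain strings still form a bounded regular language containing the image of every probe, so the rest of the construction and its proof are unchanged.

Now $\ell$, $\theta$, $\mu$ and the number of rules of $\Delta$ are polynomial in $n$, $t$ and $m$. At most $n$ terminals occur in $\Gamma$, so

$$|\Phi|\le(n+2)^{3t+2}(\mu+1)^4 .$$

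Hence (4) is less than 1 for some $m$ polynomial in $n$ and $t$. Fix such an $m$ and a clean $h$.

The set $P_1$ has one string for each rule of $\Delta_1$, each shorter than $\theta$. The plain strings outside $P_1$ are therefore accepted by a finite automaton of polynomial size. Intersecting $\Gamma$ with it gives a normal grammar of polynomial size for $L_2$. Each rule that survives Step 6 adds one more string shorter than $\theta$ to $P$. So $H$ and $P$ have polynomial total length. ∎
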